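# A Short Proof of the Axioms for Nonsymmetric Multivariate Dependence Measures

Claude

*Autonomous unpublished manuscript*

Li (2015) constructed a copula-based measure of the dependence of one random variable on a group of random variables. It equals zero exactly under independence, equals one exactly under complete dependence, and is unchanged by continuous bijections of the group. We give a short proof of this theorem, in which the two extreme cases are a single linear statement applied to a projection and to its complement. The proof uses Pythagoras' theorem and the density of step functions, and it covers singular copulas directly. We also derive the DPI condition and self-equitability for all convex measures of the class, and treat the dependence of one group on another.

## 1. Introduction

The main result of Li (2015) is that a certain quadratic functional $\tau$ satisfies six axioms for the dependence of a random variable $Y$ on a group $X=(X_1,\dots,X_n)$. For $n=1$ the functional is due to Dette, Siburg and Stoimenov (2013). It also appears in Gamboa, Klein and Lagnoux (2018), and it is the population coefficient of Chatterjee (2021) and Azadkia and Chatterjee (2021).

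The proofs known to us give separate arguments for $\tau=0$ and $\tau=1$, and most of the work goes into the second. Li, following Darsow, Nguyen and Olsen (1992), takes three steps: the conditional probabilities $P(Y\le y\mid X)$ take only the values 0 and 1, so they equal the indicators $I_{Y\le y}$, so $Y$ is measurable with respect to $X$. The shortest proof we know, that of Yin (2026, Proposition 2.2), is a condensed form of this route. Chatterjee (2021) and Deb, Ghosal and Sen (2020) show that a regular conditional distribution is a point mass and then that its location is measurable. Fuchs (2024) constructs a conditionally independent copy of $Y$ and studies the copula of the pair.

We observe that the second argument can be dropped. Independence says that conditional expectation given $X$ annihilates the centered functions of $Y$. Complete dependence says that the complementary projection annihilates them. One short proposition, valid for every projection, decides both questions. It needs no zero-one step, no recovery of $Y$ from its level sets, no regular conditional distribution and no auxiliary copy. Invariance under bijections, which Li obtains through a generalized $*$ product, holds because a bijection does not change the projection.

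The theorem is known, and our contribution is this reduction. Several ingredients come from earlier work. Equation (4) below is the variance decomposition used by Gamboa, Klein and Lagnoux (2018) and Azadkia and Chatterjee (2021); see also Bickel (2022). The closest relatives of Proposition 3.2 are the use of characteristic kernels in Deb, Ghosal and Sen (2020), and Lemma 4 of Huang, Li and Wang (2025), which extends relations between conditional probabilities from almost all thresholds to all thresholds. The use of Jensen's inequality in Section 5 is Li's, and its formulation through conditional expectations underlies Ansari and Fuchs (2025).

Section 2 lists the axioms. Sections 3 and 4 contain the whole proof of the main theorem. Section 5 treats general convex measures and the Data Processing Inequality (DPI). Section 6 extends the argument to a group of responses and to discontinuous responses, and Section 7 gives a summary.

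## 2. Axioms of nonsymmetric multivariate dependence measures

We call a random variable continuous if its distribution function is continuous. Li's requirements on a measure $R(X,Y)$ are the following.

a) $R(X,Y)$ exists whenever $X_1,\dots,X_n,Y$ are continuous.

b) Exchanging $Y$ with one of the $X_i$ can change its value.

c) Its values lie in $[0,1]$.

d) The value 0 occurs exactly when $Y$ is independent of the vector $X$.

e) The value 1 occurs exactly when $Y=f(X)$ almost surely for some Borel function $f$.

f) $R(g(X),Y)=R(X,Y)$ for every continuous bijection $g$ of $\mathbb R^n$.

We allow $X$ to be an arbitrary random vector. This matters in f), since the components of $g(X)$ can have atoms even when those of $X$ do not.

## 3. Basic properties of conditional expectation

Let $Y$ have a continuous distribution function $F$ with quantile function $F^{-1}$. Then $V=F(Y)$ is uniform on $[0,1]$ and $Y=F^{-1}(V)$. Here and below, equalities between random variables hold almost surely.

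We work in $L^2$ of the underlying probability space, with norm $\|\cdot\|$. The conditional expectation $E_X=E(\,\cdot\mid X)$ is the orthogonal projection onto the square-integrable Borel functions of $X$. The centered functions of $Y$ form the closed subspace

$$H=\{\psi(V)-E\psi(V):\ \psi\in L^2[0,1]\}.$$

PROPOSITION 3.1. $Y$ is independent of $X$ if and only if $E_X$ vanishes on $H$. $Y$ is a Borel function of $X$ if and only if $\mathrm{Id}-E_X$ vanishes on $H$.

PROOF: Both "only if" parts are immediate. If $E_X$ vanishes on $H$, taking $\psi$ to be the indicator of a Borel set $B$ gives $P(V\in B\mid X)=P(V\in B)$, which is independence. If $\mathrm{Id}-E_X$ vanishes on $H$, taking $\psi(v)=v$ gives $V=E_XV$, so $Y=F^{-1}(E_XV)$. □

For $v\in[0,1]$ and an orthogonal projection $Q$ of $L^2$, put

$$e_v=I_{V\le v}-v,\qquad N(Q)=6\int_0^1\|Qe_v\|^2\,dv. \tag{1}$$

The difference $e_v-e_w$ is, up to sign, the centered indicator of an event of probability $|v-w|$. Hence

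$$\|e_v-e_w\|^2\le|v-w|, \tag{2}$$

and the integrand in (1) is continuous.

PROPOSITION 3.2. $N(Q)=0$ if and only if $Q$ vanishes on $H$.

PROOF: By continuity, $N(Q)=0$ means that $Qe_v=0$ for every $v$. The linear combinations of the $e_v$ are the centered step functions of $V$. These are dense in $H$, because step functions are dense in $L^2[0,1]$. □

## 4. The quadratic dependence measure

Li's measure is

$$\tau(X,Y)=6\int_0^1E\Big[\big(P(V\le v\mid X)-v\big)^2\Big]\,dv=N(E_X). \tag{3}$$

If the $X_i$ have continuous distribution functions $F_i$, conditioning on $X$ is the same as conditioning on $(F_1(X_1),\dots,F_n(X_n))$. So (3) depends only on the copula of $(X,Y)$, and it is the first line of Li's Equation (19). We use this expression for all copulas, singular or not. Approximation by absolutely continuous copulas is thereby avoided. It would require care, since $\tau$ is not weakly continuous (Bücher and Dette, 2024).

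THEOREM 4.1. The measure $\tau$ satisfies conditions a) to f).

PROOF: The integrand in (3) is continuous, which gives a). By Pythagoras' theorem,

$$N(E_X)+N(\mathrm{Id}-E_X)=6\int_0^1\|e_v\|^2\,dv=6\int_0^1v(1-v)\,dv=1. \tag{4}$$

Thus $\tau=N(E_X)$ and $1-\tau=N(\mathrm{Id}-E_X)$. Both are nonnegative, which is c). By Propositions 3.2 and 3.1, the first vanishes exactly when $Y$ is independent of $X$, and the second exactly when $Y$ is a Borel function of $X$. These are d) and e).

Let $g$ be a continuous bijection. For compact $K$, the set $g(K)$ is compact and $\{X\in K\}=\{g(X)\in g(K)\}$. So $X$ and $g(X)$ generate the same $\sigma$-algebra, and $E_{g(X)}=E_X$. This gives f).

For b), let the $X_i$ be independent and uniform on $[-1,1]$, and let $Y=|X_1|$. Then $Y$ is a function of $X$, but $X_1$ is not a function of $(Y,X_2,\dots,X_n)$, because its sign is independent of that vector. By e), exchanging $X_1$ and $Y$ lowers the value of $\tau$. □

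## 5. Convex measures and DPI condition

For a convex function $\varphi:[-1,1]\to\mathbb R$, Li's general measure is

$$\tau_\varphi(X,Y)=\int_0^1E\,\varphi(E_Xe_v)\,dv. \tag{5}$$

Since $|E_Xe_v|<1$, the values $\varphi(\pm1)$ play no role and we may take $\varphi$ continuous. The integrand is then continuous, by (2) and bounded convergence.

Let $S$ be another random vector. We say that $X,S,Y$ form a Markov chain if $X$ and $Y$ are conditionally independent given $S$. Equivalently,

$$E_{(X,S)}=E_S\quad\text{on }H. \tag{6}$$

PROPOSITION 5.1 (DPI and self-equitability). If $X,S,Y$ form a Markov chain, then $\tau_\varphi(X,Y)\le\tau_\varphi(S,Y)$. If in addition $S$ is a Borel function of $X$, then equality holds.

PROOF: Applying $E_X$ to (6) gives $E_Xe_v=E_XE_Se_v$. By the conditional Jensen inequality,

$$E\,\varphi(E_Xe_v)\le E\,\varphi(E_Se_v), \tag{7}$$

and we integrate over $v$. If $S$ is a function of $X$, then $E_{(X,S)}=E_X$, so (6) gives $E_Xe_v=E_Se_v$. □

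Since (7) holds for each $v$ separately, the convex function may depend on $v$. The same argument therefore applies to Li's entropy forms.

PROPOSITION 5.2. Let $g$ be a continuous bijection of $\mathbb R^n$ and let $h:\mathbb R\to\mathbb R$ be strictly increasing. Then $\tau_\varphi(g(X),h(Y))=\tau_\varphi(X,Y)$. If $\varphi$ is even, this also holds for strictly decreasing $h$.

PROOF: We have seen that $E_{g(X)}=E_X$. An increasing $h$ leaves $V$ unchanged. A decreasing $h$ replaces $V$ by $1-V$, and hence $e_v$ by $-e_{1-v}$. For even $\varphi$ this leaves (5) unchanged. □

The remaining axioms pass from $\tau$ to the other distance-like measures, including those with $\varphi(x)=|x|^\alpha$, $\alpha\ge1$. Such measures are also studied by Griessenberger, Junker and Trutschnig (2022), for $\alpha=1$, and by Ansari and Fuchs (2025).

PROPOSITION 5.3. Suppose that $\varphi(0)=0$ and $\varphi>0$ elsewhere, and put

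$$k_\varphi=\int_0^1\big(v\varphi(1-v)+(1-v)\varphi(-v)\big)\,dv.$$

Then $\tau_\varphi/k_\varphi$ satisfies conditions a) to f).

PROOF: Let $0<v<1$ and $p=P(V\le v\mid X)$. By convexity,

$$0\le\varphi(p-v)\le p\,\varphi(1-v)+(1-p)\,\varphi(-v). \tag{8}$$

Since $Ep=v$, this gives $0\le\tau_\varphi\le k_\varphi$. Equality on the left of (8) means $p=v$. Equality on the right means $p(1-p)=0$, because $\varphi$ is not affine on $[-v,1-v]$. Now

$$E\big[(p-v)^2\big]=\|E_Xe_v\|^2,\qquad E\big[p(1-p)\big]=\|e_v-E_Xe_v\|^2.$$

So $\tau_\varphi=0$ if and only if $\tau=0$, and $\tau_\varphi=k_\varphi$ if and only if $\tau=1$. This proves a), c), d) and e). The example in Theorem 4.1 gives b), and Proposition 5.2 gives f). □

## 6. Further extension

Let $Y=(Y_1,\dots,Y_m)$ have continuous marginal distribution functions $G_j$. Let $V=(G_1(Y_1),\dots,G_m(Y_m))$ have law $\mu$ and distribution function $C$. With $V\le v$ read coordinatewise, replace (1) by

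$$e_v=I_{V\le v}-C(v),\qquad N(Q)=6\int\|Qe_v\|^2\,d\mu(v). \tag{9}$$

Li's measure for two groups is $\tau=N(E_X)$. The integrand is again continuous, since $\|e_v-e_w\|^2\le\sum_j|v_j-w_j|$. Pythagoras' theorem gives

$$\tau+N(\mathrm{Id}-E_X)=M,\qquad M=6\int C(1-C)\,d\mu, \tag{10}$$

and hence Li's bound $0\le\tau\le M$. Let $H$ again be the space of centered square-integrable functions of $V$. Proposition 3.1 holds as before, with the coordinate functions in place of $\psi(v)=v$. Proposition 5.1 keeps its proof, and so does invariance under continuous bijections of $X$ and strictly increasing transformations of each $Y_j$.

For $m>1$, the characterization of the extreme values needs a hypothesis. If $V=(W,1-W)$ with $W$ uniform, then $e_v=0$ on the support of $\mu$, so $\tau=M=0$ for every $X$. Huang, Li and Wang (2025, Example 1) give a related example. Li's Equation (43) is written with a density for $C$, and that assumption suffices. Absolute continuity plays a similar role for Hoeffding's measure of dependence (Yanagimoto, 1970).

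PROPOSITION 6.1. If $\mu$ has a density $c$, then Proposition 3.2 holds for (9). Consequently, $\tau=0$ if and only if $X$ and $Y$ are independent, and $\tau=M$ if and only if $Y$ is a Borel function of $X$.

PROOF: If $Q$ vanishes on $H$, then $N(Q)=0$. Conversely, let $N(Q)=0$, so that the closed set $A=\{v\in[0,1]^m:Qe_v=0\}$ has $\mu(A)=1$. It suffices to show that the $e_v$ with $v\in A$ span a dense subspace of $H$.

Let $Z=\psi(V)\in H$ be orthogonal to them. Put $k=\psi c$, extended by zero to an integrable function on $\mathbb R^m$. For $v\in A$,

$$\int_{w\le v}k(w)\,dw=E(Ze_v)=0.$$

Let $k_r(v)$ be the average of $k$ over the cube $v+[0,r]^m$. By inclusion-exclusion, $k_r(v)=0$ whenever all vertices of the cube lie in $A$, that is, on $A_r=\bigcap_{\varepsilon\in\{0,1\}^m}(A-r\varepsilon)$. Therefore

$$E|Z|=\int_A|k|\le\int_{\mathbb R^m}|k-k_r|+\int_{A\setminus A_r}|k|. \tag{11}$$

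Let $r\to0$ and use the continuity of translation in $L^1(\mathbb R^m)$. Applied to $k$, it shows that the first term tends to zero. Applied to $I_A$, it shows that the Lebesgue measure of $A\setminus A_r$ tends to zero, and hence so does the second term. Thus $Z=0$. The statements about $\tau$ follow from (10) and Proposition 3.1. □

Finally, Chatterjee (2021) and Azadkia and Chatterjee (2021) allow any nonconstant real $Y$, and the projection argument covers this case too. Let $\mu$ be the law of $Y$, let $H$ be the space of centered square-integrable functions of $Y$, and use $e_t=I_{Y\ge t}-P(Y\ge t)$ in (9). Their coefficient is $N(E_X)/N(\mathrm{Id})$. The integrands are left-continuous, hence Borel.

If $N(Q)=0$, then $Y$ lies almost surely in $A=\{s:Qe_s=0\}$. For each $t$, the event $\{Y\ge t\}$ is therefore either null or, up to a null set, an increasing union of events $\{Y\ge s_j\}$ with $s_j\in A\cap[t,\infty)$. So $Qe_t=0$ for all $t$, and Proposition 3.2 follows from the density of step functions in $L^2(\mu)$. In particular $N(\mathrm{Id})>0$, since $H\ne\{0\}$. Proposition 3.1 holds with $\arctan Y$ in place of $V$, and c) to f) follow as in Theorem 4.1.

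## 7. Conclusion

The numbers $\tau$ and $1-\tau$ are the values of one functional $N$ at two complementary projections, and $N$ vanishes exactly at the projections that annihilate the centered functions of $Y$. This gives the range of Li's measure and both of its extreme cases at once, for every copula. The DPI condition requires only the tower property and Jensen's inequality in addition. For a group of responses, the bounds and the DPI condition always hold. The extreme cases are characterized when the copula of that group has a density, and the characterization can fail otherwise.

## References

Ansari, J. and Fuchs, S. (2025). An ordering for the strength of functional dependence. arXiv:2511.06498.

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Annals of Statistics* 49, 3070–3102.

Bickel, P. J. (2022). Measures of independence and functional dependence. arXiv:2206.13663.

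Bücher, A. and Dette, H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv:2410.11418.

Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association* 116, 2009–2022.

Darsow, W. F., Nguyen, B. and Olsen, E. T. (1992). Copulas and Markov processes. *Illinois Journal of Mathematics* 36, 600–642.

Deb, N., Ghosal, P. and Sen, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scandinavian Journal of Statistics* 40, 21–41.

Fuchs, S. (2024). Quantifying directed dependence via dimension reduction. *Journal of Multivariate Analysis* 201. arXiv:2112.10147.

Gamboa, F., Klein, T. and Lagnoux, A. (2018). Sensitivity analysis based on Cramér–von Mises distance. *SIAM/ASA Journal on Uncertainty Quantification* 6, 522–548.

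Griessenberger, F., Junker, R. R. and Trutschnig, W. (2022). On a multivariate copula-based dependence measure and its estimation. *Electronic Journal of Statistics* 16. arXiv:2109.12883.

Huang, W., Li, Z. and Wang, Y. (2025). A multivariate extension of Azadkia-Chatterjee's rank coefficient. arXiv:2512.07443.

Li, H. (2015). A new class of nonsymmetric multivariate dependence measures. arXiv:1511.02744.

Yanagimoto, T. (1970). On measures of association and a related problem. *Annals of the Institute of Statistical Mathematics* 22, 57–63.

Yin, C. (2026). A modified dependence measure related to Chatterjee's rank correlation: theoretical properties and asymptotic analysis. arXiv:2608.07844.
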